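# Optimal Spreading of Edges for Coarse-to-Fine Shape Detection

Claude

*Autonomous unpublished manuscript*

**Abstract**—A coarse-to-fine detector screens many poses at once by ORing edges over small regions and thresholding the sum. Amit, Geman, and Fan argued that strips crossing the whole pose range are the best rectangular regions. Their argument uses a normal approximation and assumes that no shape edge is missed. In their independent-edge model, we optimize over all families of disjoint regions and all nonnegative weights. For tests that must tolerate a given number of missing edges, we prove a finite-sample lower bound on the false positive rate. Full strips attain it exactly when the poses evenly sweep a band of constant width. For tests with a fixed miss probability, unreliable edges, and evenly swept bands of variable but bounded width, we determine the least false positive rate up to a constant factor. The optimal design is then all or nothing: spread completely where the band is narrower than a critical width, and do not spread elsewhere.

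**Index Terms**—Shape detection, spread edges, max pooling, composite hypothesis, error exponent.

## 1 INTRODUCTION

We study how to build one inexpensive test for a whole set, or *bin*, of shape classes and poses. The test should accept every member of the bin and reject as much background as possible. Amit, Geman, and Fan [2] build such tests from *spread edges*, which are ORs of binary edge indicators over small regions. Enlarging a region helps it catch the contour, but also helps it catch clutter. The question is which regions to use.

In the analysis of [2], a contour of length $M$ is shifted across a band of width $\ell$. Edges appear with probability $p$ on the contour and $q$ off it. The band is tiled by congruent rectangles, and the test counts the rectangles that contain an edge. The conclusion is that the best rectangles are the $1\times\ell$ strips across the band. For $p=1$, this is derived from a normal approximation, under conditions that include $\ell q\le 1/2$. For $p<1$, it is supported by numerical evaluation.

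When $p<1$, the requirement that shapes be accepted can be read in two ways. They turn out to have different answers.

### 1.1 Invariance

One may demand acceptance whenever at least $m$ of the $M$ contour edges are present, whatever the rest of the image looks like. For $m=M$, this is the zero-miss constraint of [2] at $p=1$.

Alternatively, one may demand that each pose be missed with probability at most $\epsilon$ under the model. This is the exact form of the three-standard-deviation threshold used in [2] for $p<1$. Such a test may rely on the clutter that normally accompanies a shape.

### 1.2 New Results

We allow disjoint regions of any shapes and sizes, with any nonnegative weights.

- **Exact Optimality.** Under the first requirement, full strips are optimal for all $M,m,\ell$, and $q$, with no approximation. The lower bound behind this holds for any bin whose shapes have $M$ model edges (Theorem 1).
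- **All or Nothing.** Under the second requirement, with $q<p<1$ and $0<\epsilon\le 1/2$, we find the least false positive rate up to a factor independent of $M$ and of the number of poses. The band must be evenly swept and of bounded width, but the width may vary. The rate is achieved by treating each cross-section with either one OR or a plain sum (Theorem 2).
- **A Critical Width.** The choice between these two changes at a single width $\ell^*(p,q)\ge 3(p-q)/(4q)$ (Theorem 3). Beyond it, full strips are worse than summing by a factor exponential in $M$.

Section 2 reviews earlier work and Section 3 fixes the model. The results are stated in Section 4 and discussed in Section 5. All proofs are in the Appendix.

## 2 RELATED WORK

**Coarse-to-Fine Testing.** The model and the design question come from [2]. We know of no later strengthening of its optimality result. Blanchard and Geman [3] optimize the order in which bin tests are run, taking their costs and powers as given.

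**Pooling.** Boureau, Ponce, and LeCun [4] compare max and average pooling of identically distributed Bernoulli features by a measure of class separation. They observe that an intermediate pool size can be best. Here the signal lies on a contour of unknown pose, and we optimize the error probability of the entire test.

**Random Matroids.** Polesskii [7] and Karger [6] bound the probability that a random subset of a matroid with many disjoint bases has full rank. Theorem 1 with unit weights, disjoint contours, and $m=M$ can be deduced from Polesskii's bound. We borrow from this literature the idea of exposing the bases in turn. With unequal weights there is no matroid, and the new step is a rule for interleaving the exposures in continuous time.

**Group Testing.** A spread edge is a pooled test. Our supplementary proposition on overlapping regions adapts the correlation and averaging argument of Aldridge [1].

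**Error Exponents.** The form of the rate in Theorem 2 is that of Strassen's expansion for two simple hypotheses [10]. Its upper bound follows a standard argument; see [8]. Our contribution is the lower bound, which is uniform over regions and weights for a composite hypothesis.

## 3 DATA MODEL

### 3.1 Bins

Let $S$ be a finite set of *sites*, each a location together with an edge type. The data are independent binary variables $X_z$, $z\in S$. A bin $B$ is a finite set of class/pose pairs. Each $\theta\in B$ has a set $G_\theta\subset S$ of $M$ *model edges*.

Fix $0<q<p\le1$. Under the background law $\mathbb P_0$, every $X_z$ has mean $q$. Under $\mathbb P_\theta$, the mean is $p$ on $G_\theta$ and $q$ elsewhere.

For real $\ell\ge1$, the bin is *$\ell$-diffuse* if some probability $\pi$ on $B$ satisfies
$$\pi\{\theta:z\in G_\theta\}\le 1/\ell\qquad\text{for all }z.$$

The bin is *balanced* if $S$ is partitioned into *sections* $S_1,\dots,S_M$ such that:

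1. every $G_\theta$ has exactly one site in each section;
2. under some probability $\pi$ on $B$, that site is uniformly distributed in $S_j$, for every $j$.

The *width* of $S_j$ is $\ell_j=|S_j|$, and we write $\ell_z=\ell_j$ for $z\in S_j$. The shifted contour of [2] is balanced with constant width $\ell$, hence $\ell$-diffuse. The definition also allows several classes, varying widths, and any dependence among the positions in different sections.

### 3.2 Spread Tests

A *spread test* $T$ consists of disjoint nonempty *pools* $W_i\subset S$, weights $a_i\ge0$, and a threshold $\tau$. It accepts when
$$J=\sum_i a_iY_i\ge\tau,\qquad Y_i=\max_{z\in W_i}X_z .$$
Unused sites count as singleton pools of weight zero, so the pools partition $S$. The false positive rate is $\delta(T)=\mathbb P_0(T\text{ accepts})$. The miss rate is $\max_\theta\mathbb P_\theta(T\text{ rejects})$. Put
$$Q_w=1-(1-q)^w,\qquad P_w=1-(1-p)(1-q)^{w-1}.$$

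## 4 OPTIMAL SPREADING

### 4.1 Tolerating Missing Edges

Call a test *$m$-invariant* if it accepts every edge map containing at least $m$ edges of some $G_\theta$. Its miss rate is then at most $\mathbb P(\mathrm{Bin}(M,p)<m)$, regardless of the clutter.

**Theorem 1.** *Let $B$ be $\ell$-diffuse and $1\le m\le M$. Every $m$-invariant spread test satisfies*
$$\delta(T)\ge\mathbb P\big(\mathrm{Bin}(M,Q_\ell)\ge m\big).$$
*If $B$ is balanced with constant width $\ell$, equality holds when the pools are the sections, the weights are one, and $\tau=m$.*

Taking $m=M$ gives the optimality assertion of [2] for $p=1$. The normal approximation and the conditions on $q$ are gone, and the competitors need not be rectangular or equally weighted.

Overlapping pools can express any increasing rule, including exhaustive search, so they can only be compared under a budget. The following applies whenever $\ell q\le1/2$.

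**Proposition.** *Let $B$ be $\ell$-diffuse with $Q_\ell\le1/2$. If an $M$-invariant test is any function of $n$ ORs over possibly overlapping sets, then its false positive rate is at least $Q_\ell^{\,n}$.*

Under these conditions, no rule using at most $M$ spread edges improves on the strips.

### 4.2 Spreading versus Summing

Now let $p<1$. Write
$$d(y,x)=y\log\frac yx+(1-y)\log\frac{1-y}{1-x},\qquad b(y,x)=\log\frac{y(1-x)}{(1-y)x},$$
and $\bar p_\ell=q+(p-q)/\ell$. Consider two options for a section of width $\ell$.

- *Spread:* use the section as one pool, with weight $b(P_\ell,Q_\ell)$. Put
$$D^{spr}(\ell)=d(P_\ell,Q_\ell),\qquad V^{spr}(\ell)=b(P_\ell,Q_\ell)^2P_\ell(1-P_\ell).$$
- *Sum:* use $\ell$ singleton pools, each with weight $b(\bar p_\ell,q)$. Put
$$D^{sum}(\ell)=\ell\, d(\bar p_\ell,q),\qquad V^{sum}(\ell)=b(\bar p_\ell,q)^2\big[p(1-p)+(\ell-1)q(1-q)\big].$$

Let $D=\max(D^{spr},D^{sum})$, and call an option *optimal* for $\ell$ if it attains $D(\ell)$. The test $T^*$ uses an optimal option in each section, breaking ties in favor of the smaller $V$. Its threshold is the largest one with miss rate at most $\epsilon$. Let $V(\ell)$ be the value of $V$ for the chosen option, and set
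$$D_B=\sum_jD(\ell_j),\qquad V_B=\sum_jV(\ell_j),\qquad \Delta_B=M^{-1/2}\exp\big(-D_B+\zeta\sqrt{V_B}\big).$$
Here $\zeta=\Phi^{-1}(1-\epsilon)$ and $\Phi$ is the standard normal distribution function.

For a spread test $T$, let $n(T)$ count the sites $z$ whose pool has a size not used by any option optimal for $\ell_z$.

**Theorem 2.** *Let $0<q<p<1$, $0<\epsilon\le1/2$, and $L\ge1$. There are $c,C>0$, depending only on $p,q,\epsilon,L$, such that for every balanced bin with widths at most $L$:*

1. *$\delta(T^*)\le C\Delta_B$;*
2. *every spread test with miss rate at most $\epsilon$ satisfies $\delta(T)\ge c\,e^{c\,n(T)}\Delta_B$.*

So $T^*$ is optimal up to a constant factor. Using intermediate or oversized pools on a fixed fraction of the band costs a factor exponential in $M$.

### 4.3 The Critical Width

The formulas for $D^{spr}$ and $D^{sum}$ make sense for real $\ell\ge1$, and they agree at $\ell=1$.

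**Theorem 3.** *For $0<q<p<1$, there is $\ell^*\in[1,\infty)$ such that $D^{spr}(\ell)>D^{sum}(\ell)$ for $1<\ell<\ell^*$, and $D^{spr}(\ell)<D^{sum}(\ell)$ for $\ell>\ell^*$. Moreover, $\ell^*\ge 3(p-q)/(4q)$.*

**Note.** The plots in [2] use $p=0.8$, $q\le0.05$, and $\ell=10$. There $\ell^*\ge11.25$, so strips are optimal up to a constant factor among all spread tests. At $p=0.55$, $q=0.05$, and $\ell=10$, however, $D^{spr}\approx0.2033$ and $D^{sum}\approx0.2065$. These parameters also lie in the range examined in [2]. The preference for strips reported there for $M<50$ therefore reverses for long contours.

## 5 DISCUSSION

The two forms of invariance differ in their use of clutter. An $m$-invariant test must accept a shape on an empty background, and full spreading is then best at every constant width. A test calibrated to a known $q$ can allow for the expected clutter in its threshold. In a wide section, where the OR is nearly always on, summing then becomes better.

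All the results assume independent edges. Theorem 2 also needs balanced bins, disjoint pools, and nonnegative weights. Its constants are not optimized, so it does not identify the best test for a particular small $M$. Correlated clutter, and overlapping pools at a fixed miss rate, are not treated here.

## APPENDIX

Throughout, $\lambda=-\log(1-q)$, $\eta=(p-q)/(1-q)$, and $r=1-\eta$.

### A.1 Missing Edges

**Proof of Theorem 1.** The equality statement is immediate: the $M$ section ORs are independent with mean $Q_\ell$, and any $m$ sites of $G_\theta$ lie in distinct sections.

For the lower bound, we construct the background from Poisson processes. For each $\theta$ and $z\in G_\theta$, take an independent rate-one process $\Pi_{\theta,z}$ on $[0,\lambda\ell\pi_\theta]$. By diffuseness, the intervals attached to a site have total length at most $\lambda$. Add one more process at that site to make the total exactly $\lambda$. Set $X_z=1$ if any process at $z$ has a point. Then $X$ has law $\mathbb P_0$.

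Let $J(A)$ be the score of the map whose edge set is $A$. Give each $\theta$ a clock, initially at zero, and call $\theta$ *live* until its clock reaches $\lambda\ell\pi_\theta$. We discover points one at a time. After $j$ discoveries, we hold a set $U$ of sites known to carry edges. For each live $\theta$, we also hold a set $K_\theta\subset G_\theta$ of size $M-j$ such that
$$J(U\cup A)\ge\tau\quad\text{for all }A\subset K_\theta\text{ with }|A|=m-j.\tag{1}$$
Initially $U=\emptyset$ and $K_\theta=G_\theta$, and (1) follows from $m$-invariance.

Suppose $j<m$. Define the gain of a site by $g(z)=J(U\cup\{z\})-J(U)$. Choose a live $\theta$ *for which $\min_{z\in K_\theta}g(z)$ is largest*. Advance its clock until a point appears in some $\Pi_{\theta,z}$ with $z\in K_\theta$. If the clock runs out first, choose again among the live poses.

When a point appears, say at $z^*$, add $z^*$ to $U$ and delete one site $z'$ from each live $K_{\theta'}$. Take $z'$ in the pool of $z^*$ if possible, and otherwise take $z'$ of least gain.

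To check (1), keep $U$ and $g$ at their old values, and let $A\subset K_{\theta'}\setminus\{z'\}$ have size $m-j-1$. In the first case,
$$J(U\cup A\cup\{z^*\})=J(U\cup A\cup\{z'\})\ge\tau.$$
In the second case, $A$ misses the pool of $z^*$, and $g(z^*)\ge g(z')$ by the choice of $\theta$. Hence
$$J(U\cup A\cup\{z^*\})=J(U\cup A)+g(z^*)\ge J(U\cup A)+g(z')\ge J(U\cup A\cup\{z'\})\ge\tau .$$
Thus (1) persists. If $m$ discoveries occur, then $J(U)\ge\tau$ and the test accepts.

After $j$ discoveries, we are always watching unexplored parts of exactly $M-j$ independent rate-one processes. In total elapsed clock time, the number of discoveries therefore jumps from $j$ to $j+1$ at rate $M-j$. This is the law of the number of expired lifetimes among $M$ independent unit exponentials. The total time available is $\lambda\ell$. So $m$ discoveries occur with probability $\mathbb P(\mathrm{Bin}(M,1-e^{-\lambda\ell})\ge m)$, and $1-e^{-\lambda\ell}=Q_\ell$. $\square$

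**Proof of the Proposition.** Discard empty sets and let $w_i=|W_i|$. If every OR meeting $G_\theta$ is on, then adding the edges $G_\theta$ changes no feature, so the test accepts. Increasing events are positively correlated under a product measure [5]. Therefore
$$\log\delta\ge\sum_{i:\,W_i\cap G_\theta\ne\emptyset}\log Q_{w_i}.$$
Averaging over $\pi$ gives $\log\delta\ge\sum_i\min(1,w_i/\ell)\log Q_{w_i}$.

Each term is at least $\log Q_\ell$. This is clear if $w_i\ge\ell$. Otherwise, use $-\lambda w\log Q_w=\log(1-Q_w)\log Q_w$. The function $\log(1-x)\log x$ increases on $(0,1/2]$, since its derivative is $\phi(1-x)-\phi(x)$ for the increasing function $\phi(x)=-x^{-1}\log(1-x)$. $\square$

### A.2 The Value of One Pool

From now on, $p<1$. For $t>0$ and $0\le x<1$, let
$$F(t,x)=d\big(1-e^{-t}(1-x),\,1-e^{-t}\big).$$
Then $F=F_x=0$ at $x=0$, and $F_{xx}=1/[(1-x)(e^t-1+x)]$. Thus $F$ increases in $x$, and
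$$F(t,x)=\int_0^x\frac{(x-v)\,dv}{(1-v)(e^t-1+v)}.\tag{2}$$
We have $D^{spr}(\ell)=F(\lambda\ell,\eta)$ and $D^{sum}(\ell)=\ell F(\lambda,\eta/\ell)$. The first is strictly convex in $\ell$, because the integrand in (2) is a power series in $e^{-t}$ with positive coefficients. The second has second derivative $\eta^2\ell^{-3}F_{xx}>0$. Hence *$D$ is strictly convex*.

Put $h(t)=(e^t-1)/t=\int_0^1e^{ty}dy$. For $\kappa>0$, (2) gives
$$f(t):=\frac{F(t,\kappa t)}t=\int_0^\kappa(\kappa-v)g_v(t)\,dv,\qquad g_v(t)=\frac1{(1-vt)(h(t)+v)}.\tag{3}$$
The integral is smooth on $0\le t<1/\kappa$. For $\kappa=\eta/(\lambda\ell)$,
$$D^{sum}(\ell)=\lambda\ell f(\lambda),\qquad D^{spr}(\ell)=\lambda\ell f(\lambda\ell).\tag{4}$$
The next lemma rules out partial spreading.

**Lemma 1.** *The function $f$ is strictly convex as a function of the increasing variable $h(t)$. In particular, on a closed subinterval of $[0,1/\kappa)$, it attains its maximum only at endpoints.*

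**Proof.** Let $\mu=h''/h'$. We first show that
$$\mu\le\frac{4h'}{3h},\qquad \mu\le\frac23+\frac t4.\tag{5}$$
Integration by parts gives
$$4h'-h-3h''=t\int_0^1y(1-y)^2e^{ty}dy\ge0.$$
Together with $4h'-h\le4h'^2/h$, this proves the first bound. For the second, $\mu$ is the mean of the density proportional to $ye^{ty}$ on $[0,1]$. So $\mu(0)=2/3$, and $\mu'$ is a variance, at most $1/4$.

We must show that $f''-\mu f'>0$. Put $\alpha=v/(1-vt)$ and $\beta=h'/(h+v)$. Then $(\log g_v)'=\alpha-\beta$, $\alpha'=\alpha^2$, and $\beta'=\mu\beta-\beta^2$. It follows that
$$\frac{g_v''-\mu g_v'}{g_v}=2(\alpha-\beta)^2+\alpha(2\beta-\mu)=2\Big(\beta-\frac\alpha2\Big)^2+\alpha\Big(\frac{3\alpha}2-\mu\Big).$$
If $v\le h/2$, then $2\beta\ge4h'/(3h)\ge\mu$, so the first form is nonnegative. If $v>h/2\ge1/2$, then $\alpha\ge v(1+vt)\ge1/2+t/4$, so the second form is nonnegative by (5). The expression is positive near $v=0$. Now integrate in (3). $\square$

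The second lemma rules out pools that contain more than one model edge on average.

**Lemma 2.** *Let $k$ be a bounded nonnegative integer random variable with mean $u>1$. Then, for $t>0$,*
$$F(tu,1-\mathbb E r^k)<uF(t,\eta).$$

**Proof.** Let $\rho(s)=\mathbb E s^k$ for $0<s<1$. We have $\rho'\le u$ and $1-\rho\le u(1-s)$. Also $s\rho'/\rho\le u$, since $k$ and $s^k$ have nonpositive covariance.

Put $Z=e^{-tu}$, $Z_1=e^{-t}$, and $\omega=Z\rho'/(uZ_1)\le1$. By concavity of the logarithm,
$$-\frac{d}{ds}F(tu,1-\rho)=Z\rho'\log\Big(1+\frac{1-\rho}{(1-Z)\rho}\Big)\le uZ_1\log\Big(1+\frac{\omega(1-\rho)}{(1-Z)\rho}\Big).$$
Since $e^{tu}-1>u(e^t-1)$,
$$\frac{\omega(1-\rho)}{(1-Z)\rho}=\frac1{uZ_1}\cdot\frac1{e^{tu}-1}\cdot\frac{\rho'}\rho\cdot(1-\rho)<\frac{1-s}{(1-Z_1)s}.$$
Hence $-\frac d{ds}F(tu,1-\rho(s))<-u\frac d{ds}F(t,1-s)$. Both functions vanish at $s=1$. Integrate from $r$ to $1$. $\square$

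Now let $B$ be balanced, with widths at most $L$. For a pool $W$ of size $w$, put $k_\theta=|W\cap G_\theta|$. Its OR has mean $y_\theta=1-(1-q)^wr^{k_\theta}$ under $\mathbb P_\theta$. Let
$$\bar y=\mathbb E_\pi y_\theta,\qquad D(W)=\sum_{z\in W}\frac{D(\ell_z)}{\ell_z}.$$
Over any partition of $S$, the values $D(W)$ sum to $D_B$. Call $W$ *proper for $\theta$* in either of these cases:

- (i) $W=\{z\}$, and summing is optimal for $\ell_z$;
- (ii) $W$ consists of $\ell\ge2$ sites, all of width $\ell$, spreading is optimal for $\ell$, and $k_\theta=1$.

**Lemma 3.** *For each $w_0$, there is $c=c(p,q,L,w_0)>0$ such that every pool of size $w\le w_0$ satisfies*
$$d(\bar y,Q_w)\le D(W)-c\,\pi\{\theta:W\text{ is not proper for }\theta\}.$$

**Proof.** Put $u=\mathbb E_\pi k_\theta=\sum_{z\in W}1/\ell_z$ and $\ell=w/u$. Then $d(\bar y,Q_w)=F(\lambda w,1-\mathbb E_\pi r^{k})$.

If $u>1$, Lemma 2 shows that this is less than $uD(\ell)$. If $u\le1$, then $1\le w\le\ell$ and $1-\mathbb E_\pi r^k\le\eta u$. Lemma 1 and (4) give
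$$d(\bar y,Q_w)\le\lambda wf(\lambda w)\le uD(\ell).$$
The last inequality is strict unless $w\in\{1,\ell\}$ and the corresponding option is optimal. In both cases, Jensen's inequality with weights $1/(u\ell_z)$ gives $uD(\ell)\le D(W)$. This is strict unless all widths in $W$ agree.

Thus $d(\bar y,Q_w)<D(W)$ unless the size and widths of $W$ are as in (i) or (ii). There are finitely many multisets of widths. For each, the laws of $k$ on $\{0,\dots,w\}$ with mean $u$ form a compact set. The gap is therefore uniform.

In case (i), nothing more is needed. For the size and widths in (ii), we have $\mathbb E_\pi k=1$. Then $\mathbb E_\pi(k-1)^+$ equals $\pi(k=0)$ and is at least $\pi(k\ge2)$, so it is at least $\frac12\pi(k\ne1)$. Since $r^k-1+\eta k\ge\eta^2(k-1)^+$,
$$\frac{P_\ell-\bar y}{P_\ell-Q_\ell}=\frac{\mathbb E_\pi(r^k-1+\eta k)}\eta\ge\frac\eta2\,\pi(k\ne1).$$
The function $d(\cdot,Q_\ell)$ is convex and vanishes at $Q_\ell$. Hence
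$$d(\bar y,Q_\ell)\le\Big(1-\frac\eta2\pi(k\ne1)\Big)D(\ell),$$
and $D(\ell)=D(W)$. $\square$

### A.3 The Critical Width

**Proof of Theorem 3.** We show that $D^{spr}-D^{sum}$ has a negative derivative at each of its zeros $\ell>1$.

Fix such a zero, and put $\kappa=\eta/(\lambda\ell)$, $t_1=\lambda$, and $t_2=\lambda\ell$. By (4), $f(t_1)=f(t_2)=:f_0$. By Lemma 1, $f\le f_0$ on $[t_1,t_2]$ and $f'(t_1)\le0$.

Let $\psi(x)=x-\log(1+x)$. Differentiating $F$ in its first argument gives
$$A(t):=-F_t(t,\kappa t)=tf(t)+\psi(\kappa/h(t)).$$
By (5), $h'/h^2$ decreases from its value $1/2$ at zero. With (3), this yields
$$-\frac d{dt}\psi(\kappa/h)=\frac{\kappa^2}{h+\kappa}\cdot\frac{h'}{h^2}\le\frac{\kappa^2}{2(h+\kappa)}<f(t)\le f_0$$
on $[t_1,t_2]$. Integrating shows that $A(t_2)>A(t_1)$. On the other hand,
$$(D^{spr})'(\ell)=-\lambda A(t_2),\qquad (D^{sum})'(\ell)=-\lambda A(t_1)-\lambda^2f'(t_1)\ge-\lambda A(t_1).$$
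This proves the claim, so there is at most one zero in $(1,\infty)$.

As $\ell\to\infty$, $D^{spr}$ decays exponentially, while $D^{sum}$ has order $1/\ell$. The difference is thus eventually negative. Take $\ell^*$ to be the zero, or $1$ if there is none.

Finally, suppose $1<\ell\le3(p-q)/(4q)$. Since $\lambda\le q/(1-q)$, we have $\kappa\ge4/3$. From (3),
$$f'(0)=\frac{1+2\kappa}2\Big[\frac{\kappa(1+\kappa)}{1+2\kappa}-\log(1+\kappa)\Big].$$
At $\kappa=4/3$, the bracket is $28/33-\log(7/3)>0$. Its derivative exceeds $1/2-1/(1+\kappa)$, which is positive for $\kappa>1$. So $f'(0)>0$, and $f$ is strictly increasing by Lemma 1. Now (4) gives $D^{spr}(\ell)>D^{sum}(\ell)$. $\square$

### A.4 Weighted Sums

Let $\xi$ be a sum of $n$ independent variables, each within $1$ of its mean, and let $\sigma^2$ be its variance. For $\sigma>0$, the Berry–Esseen theorem, whose constant is below one [9], gives
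$$\sup_x\big|\mathbb P(\xi-\mathbb E\xi\le x\sigma)-\Phi(x)\big|\le1/\sigma.\tag{6}$$
We need two consequences that hold for every $\sigma\ge0$.

First, there is $C_\epsilon$ such that
$$\mathbb P(\xi\ge\mathbb E\xi-\zeta\sigma+C_\epsilon)<1-\epsilon\le\mathbb P(\xi\ge\mathbb E\xi-\zeta\sigma-C_\epsilon).\tag{7}$$
Indeed, put $\sigma_0=2/\Phi'(\zeta+1)$ and $C_\epsilon=\sigma_0(\zeta+2/\sqrt\epsilon)\ge\sigma_0$. If $\sigma\ge\sigma_0$, moving from $-\zeta$ by $\sigma_0/\sigma$ changes $\Phi$ by at least $2/\sigma$, so (6) applies. If $\sigma<\sigma_0$, use Chebyshev's inequality.

Second,
$$\mathbb P(|\xi-\mathbb E\xi|\le4)\ge0.4/\sqrt n.\tag{8}$$
For $\sigma<3$, Chebyshev's inequality gives $7/16$. For $\sigma\ge3$, concavity gives
$$2\Phi(4/\sigma)-1\ge(3/\sigma)\big(2\Phi(4/3)-1\big)>2.4/\sigma.$$
Then (8) follows from (6) and $\sigma\le\sqrt n$.

**Lemma 4.** *Let $Y_1,\dots,Y_n$ be independent Bernoulli variables with means $x_i\in(0,1)$. For any $a_i,y_i\in[0,1]$,*
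$$\mathbb P\Big(\sum a_iY_i\ge\sum a_iy_i-8\Big)\ge\frac{0.4}{\sqrt n}\exp\Big(-\sum d(y_i,x_i)\Big).$$

**Proof.** Put $\xi=\sum a_iY_i$ and $t=\sum a_iy_i$. If $t-4\le\mathbb E\xi$, use (8). Otherwise $\mathbb E\xi<t-4<\sum a_i$. Tilting by $e^{s\xi}$, for a suitable $s>0$, then gives a product law under which $\xi$ has mean $t-4$. Applying (8) to that law,
$$\mathbb P(t-8\le\xi\le t)\ge\frac{0.4}{\sqrt n}\,e^{-st}\,\mathbb Ee^{s\xi}.$$
By Jensen's inequality, $\log\mathbb Ee^{sa_iY_i}\ge sa_iy_i-d(y_i,x_i)$. Sum over $i$. $\square$

### A.5 A Fixed Miss Rate

Below, $c$ and $C$ denote positive constants depending only on $p,q,\epsilon,L$. Note that $|S|\le LM$, and that both $D_B$ and $V_B$ lie between $cM$ and $CM$.

**Proof of Theorem 2, part 1.** Let $\bar{\mathbb P}$ make the features of $T^*$ independent, with mean $P_\ell$ for a spread section and $\bar p_\ell$ for each site of a summed section. Let $\Lambda$ be the log likelihood ratio of $\bar{\mathbb P}$ to the background law of these features. Up to an additive constant, $\Lambda$ is the score of $T^*$.

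Each $G_\theta$ meets each section once. So under every $\mathbb P_\theta$, the mean of $\Lambda$ is $D_B$ and its variance is $V_B$. Its summands are bounded by a constant. By (7), after rescaling, a threshold $t=D_B-\zeta\sqrt{V_B}-C$ has miss rate at most $\epsilon$.

Under $\bar{\mathbb P}$, the variance of $\Lambda$ is at least $cM$. By (6), each unit interval has probability at most $C/\sqrt M$. Hence
$$\delta(T^*)\le\bar{\mathbb E}\big[e^{-\Lambda};\Lambda\ge t\big]\le\frac C{\sqrt M}\sum_{j\ge0}e^{-t-j}\le C\Delta_B.\qquad\square$$

**Proof of Theorem 2, part 2.** The test accepts the map in which all edges are present, so $\delta(T)\ge q^{LM}$. We may therefore assume that $M$ exceeds any given constant.

*Step 1: Large and heavy pools.* Let $d_0>0$ be the minimum of $D(\ell)/\ell$ over integers $1\le\ell\le L$. Choose $w_0\ge L$ so that $-\log Q_w\le d_0w/2$ for $w>w_0$. Call a pool *large* if its size exceeds $w_0$, and *small* otherwise. A large pool $W$ is on with background probability at least $e^{-D(W)/2}$.

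Fix an integer $K$ with $K(1-p)^{w_0}\ge C_\epsilon+8$. Suppose at most $K$ small pools have positive weight. Switching on these and all large pools forces acceptance, so $\delta(T)\ge q^Ke^{-D_B/2}$. This suffices for large $M$, since $n(T)\le LM$.

Otherwise, let $H$ index the $K$ small pools of greatest weight, and let $R$ index the remaining small pools. Rescale so that the least weight in $H$ is $1$. Put
$$J_R=\sum_{i\in R}a_iY_i,\qquad\tau'=\tau-\sum_{i\notin R}a_i .$$
Requiring all pools outside $R$ to be on gives
$$\delta(T)\ge q^K\exp\Big(-\tfrac12\sum_{\text{large}}D(W_i)\Big)\,\mathbb P_0(J_R\ge\tau').\tag{9}$$

*Step 2: The threshold.* Write $y_{i\theta}=\mathbb E_\theta Y_i$, $v_{i\theta}=y_{i\theta}(1-y_{i\theta})$, and $\sigma_\theta^2=\sum_Ra_i^2v_{i\theta}$. Since $a_i\ge1$ on $H$, the event $J\ge\tau$ implies
$$J_R-\sum_{i\in H}(1-Y_i)\ge\tau'.$$
Under $\mathbb P_\theta$, this inequality therefore holds with probability at least $1-\epsilon$. Its left side has summands within $1$ of their means, variance at least $\sigma_\theta^2$, and mean at most $\mathbb E_\theta J_R-K(1-p)^{w_0}$. By (7) and $\zeta\ge0$,
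$$\tau'\le\sum_Ra_iy_{i\theta}-\zeta\sigma_\theta-8\qquad\text{for every }\theta.\tag{10}$$

*Step 3: Removing the weights.* For $i\in R$, let $\bar y_i=\mathbb E_\pi y_{i\theta}$ and $b_i=b(\bar y_i,Q_{w_i})$, where $w_i=|W_i|$. Define
$$s_\theta^2=\sum_Rb_i^2v_{i\theta},\qquad e_{i\theta}=\frac{b_iv_{i\theta}}{\max(s_\theta,\sqrt{V_B})},\qquad y_i=\bar y_i-\zeta\,\mathbb E_\pi e_{i\theta}.$$
The numbers $\bar y_i$ and $Q_{w_i}$ lie in $[q,1-(1-p)^{w_0}]$, so $|e_{i\theta}|\le C/\sqrt M$. For large $M$, all $y_i$ thus lie in a fixed compact subinterval of $(0,1)$.

By Cauchy–Schwarz, $\sum_Ra_ie_{i\theta}\le\sigma_\theta$. Averaging (10) over $\pi$ gives $\tau'\le\sum_Ra_iy_i-8$. Apply Lemma 4 and expand each $d(y_i,Q_{w_i})$ about $\bar y_i$. The first derivative is $b_i$, and each of the at most $LM$ remainders is at most $C/M$. We obtain
$$\log\mathbb P_0(J_R\ge\tau')\ge-\sum_Rd(\bar y_i,Q_{w_i})+\zeta\,\mathbb E_\pi\frac{s_\theta^2}{\max(s_\theta,\sqrt{V_B})}-\tfrac12\log M-C.\tag{11}$$

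*Step 4: The leading term.* Let $N_\theta$ count the sites that do not lie in a pool of $R$ proper for $\theta$. Put $\bar N=\mathbb E_\pi N_\theta$, so that $\bar N\ge n(T)$. Apply Lemma 3 to the pools in $R$, and use $D(W)\ge d_0|W|$ for the others. This gives
$$\tfrac12\sum_{\text{large}}D(W_i)+\sum_Rd(\bar y_i,Q_{w_i})\le D_B-c\bar N.\tag{12}$$

*Step 5: The variance term.* We claim that
$$s_\theta^2\ge V_B-C(N_\theta+\bar N).\tag{13}$$
Fix a width $\ell$, shared by $M_\ell$ sections. Suppose $R$ contains $m_\ell$ pools of this width that are proper for $\theta$ of type (ii). Each has $v_{i\theta}=P_\ell(1-P_\ell)$ and $|\bar y_i-P_\ell|\le\pi(k_i\ne1)$, where $k_i$ is its number of model edges. So each contributes at least $V(\ell)-C\pi(k_i\ne1)$ to $s_\theta^2$. Summed over all widths, these losses are at most $C\bar N$.

The other $\ell(M_\ell-m_\ell)$ sites of width $\ell$ contain exactly $M_\ell-m_\ell$ sites of $G_\theta$. Say $N_{\theta,\ell}$ of these other sites are counted by $N_\theta$.

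- If summing is optimal for $\ell$, all the rest are proper singletons in $R$, with $b_i=b(\bar p_\ell,q)$. They contribute at least $(M_\ell-m_\ell)V^{sum}(\ell)-CN_{\theta,\ell}$, and $V^{sum}(\ell)\ge V(\ell)$.
- If summing is not optimal, then $N_{\theta,\ell}=\ell(M_\ell-m_\ell)$, so $(M_\ell-m_\ell)V(\ell)\le CN_{\theta,\ell}$.

Summing over widths proves (13).

*Step 6: Conclusion.* The fraction in (11) is at least $\min(s_\theta^2,V_B)/\sqrt{V_B}$. By (13), its average is at least $\sqrt{V_B}-C\bar N/\sqrt M$. Combining this with (9), (11), and (12),
$$\log\delta(T)\ge-D_B+\zeta\sqrt{V_B}-\tfrac12\log M-C+\Big(c-\frac C{\sqrt M}\Big)\bar N.$$
For large $M$, the last term is at least $c\,n(T)/2$. $\square$
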